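# On the Price of Within-Group Monotonicity for Overlapping Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

A screening classifier is within-group monotone if, inside every group of interest, higher scores go with higher qualification rates. Okati, Tsirtsis and Gomez Rodriguez enforced this property for disjoint groups with known probabilities, and left open the case of rich classes of overlapping groups and finite samples. The difficulty is that the property constrains every score value in every group, including combinations too rare to appear in the data. In this paper, we show that it can nevertheless be learned, up to any positive slack, for every class of finite VC dimension, and we determine its price. With $N$ samples and vanishing slack, the optimal loss in qualified shortlisted candidates per applicant is $\big((\int\sqrt\rho\,)^2+o(1)\big)/\ln^2N$, where $\rho$ is the density of the original scores. Our algorithm passes a multicalibrated score through a totally positive noise matrix, and our lower bound matches it, constant included, for unions of two rectangles. Finally, we show that no distribution-free sample size suffices if the classifier must be deterministic, or if monotonicity is replaced by within-group calibration.

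## 1 Introduction

Automated screening reduces a large pool of candidates to a shortlist, usually by thresholding a calibrated score [1]. Okati et al. [2] observed that such a score may order the members of a demographic group backwards, so that those it rejects are more often qualified than those it accepts. They proposed *within-group monotonicity* as a remedy. Given disjoint groups and the relevant probabilities, their algorithm achieves it by merging score bins. They asked whether it can be achieved for every group in a specified class of computations, with sample access, and under quality measures other than the number of bins.

One might expect multicalibration [3] to settle this. However, its guarantees either weight each (group, score) cell by its mass or exempt the small cells. Within-group monotonicity has no such exemption. Moreover, when groups overlap, any informative score can cut arbitrarily small cells out of large groups. It is therefore unclear whether finitely many samples can guarantee the property at all.

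**Our contributions.** We show that they can, and we find the optimal tradeoff between the sample size $N$ and the loss $\eta$ in shortlist quality.

I. We give a post-processing algorithm for any class of groups of VC dimension $d$. It uses $e^{1/\sqrt\eta}\,d\cdot\mathrm{poly}(1/\eta,1/\tau,1/\gamma)$ samples. Its output is monotone up to slack $\tau$ at *every* pair of scores in *every* group of mass at least $\gamma$. With four times the exponent, it is *exactly* monotone on each such group in which the original score is noticeably correlated with qualification, positively or negatively.

II. We prove that the exponential is necessary, even for constant slack and groups of constant mass. For every score distribution $\mu$, we identify the optimal exponent $H(\mu)/\sqrt\eta$ in the limit of small $\tau$ and $\gamma$.

III. We deduce that retaining the quality of an $n$-bin classifier takes $e^{\Theta(n)}$ samples in the worst case.

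IV. We show that randomization, positive slack on some groups, and finite VC dimension are each necessary. We also show that within-group calibration at every score cannot be learned even for two groups.

**Related work.** The closest work is [2], from which we take the definition, including its version with slack. Related requirements for rankings appear in [4, 5].

The sample complexity of multicalibration with mass-weighted error $\epsilon$ is $\tilde\Theta(\epsilon^{-3})$ for polynomially many groups [6], and deterministic predictors attain it [7]. Sharp rates are also known for calibrated multiaccuracy, where Lu et al. [8] first learn a score and then coarsen it at random, as we do. None of these guarantees constrains the rate in an arbitrarily small cell.

Our first stage is a variant of online multicalibration with online-to-batch conversion [9, 10, 6], analyzed as in defensive forecasting [11]. We claim no novelty for it. That noise with monotone likelihood ratios yields monotone posterior means under every prior is classical [12, 13]. Our noise matrix is a Green's matrix in the sense of Gantmacher and Krein [14], and it resembles the geometric mechanism of differential privacy [15]. To our knowledge, its use to control unobserved cells, its optimal tuning, and the lower bound are new.

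## 2 Screening, Overlapping Groups and Within-Group Monotonicity

A candidate has features $X\in\mathcal X$ and is qualified ($Y=1$) or not ($Y=0$). The groups form a class $\mathcal G$ of subsets of $\mathcal X$ with VC dimension at most $d\ge1$, satisfying the usual measurability conditions. Thus, as in [3] and unlike in [2], the features determine membership.

We are given a calibrated classifier $f$, *i.e.*, $\mathbb E[Y\mid f(X)]=f(X)$. We write $\mu$ for the law of $f(X)$ and $q:[0,1]\to[0,1]$ for its quantile function. A *randomized classifier* draws a score $V$ from a finite subset of $[0,1]$, independently of $Y$ given $X$.

**Definition 2.1.** $V$ is *$\tau$-monotone on $g$* if, for all scores $v<v'$ that have positive probability in $g$,
$$\Pr(Y=1\mid V=v,X\in g)\le\Pr(Y=1\mid V=v',X\in g)+\tau .$$

Consider the threshold rule, with random tie-breaking, that shortlists a candidate with probability $s$. Its *yield* $\Lambda_V(s)$ is the probability that a candidate is both shortlisted and qualified. By calibration, $\Lambda_f(s)=\int_{1-s}^1q$.

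**Definition 2.2.** The *cost* of $V$ is $\sup_{s\in[0,1]}\big(\Lambda_f(s)-\Lambda_V(s)\big)$.

A post-processing algorithm receives $\mathcal G$, $f$, $\mu$ and $N$ independent samples of $(X,Y)$. It *succeeds* if its output has cost at most $\eta$ and is $\tau$-monotone on every $g\in\mathcal G$ of mass at least $\gamma$. We require success with probability at least $2/3$ under every distribution for which $f$ is calibrated with score law $\mu$. Let $N_\mu(\eta,\tau,\gamma)$ be the least $N\ge1$ for which this is possible for all $\mathcal X$, $\mathcal G$ and $f$.

The answer depends on $\mu$ through
$$H(\mu)=\int_0^1\sqrt{q'(u)}\,du ,$$
where $q'$ is the almost-everywhere derivative. If $\mu$ has density $\rho$, then $H(\mu)=\int\sqrt\rho$. We always have $H(\mu)\le1$, with equality for uniform scores.

**Theorem 2.3.** *Fix $d\ge d_0$, where $d_0$ is an absolute constant. For every $\mu$,*
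$$\lim_{\tau,\gamma\to0}\ \liminf_{\eta\to0}\sqrt\eta\,\ln N_\mu(\eta,\tau,\gamma)=\lim_{\tau,\gamma\to0}\ \limsup_{\eta\to0}\sqrt\eta\,\ln N_\mu(\eta,\tau,\gamma)=H(\mu).$$

This follows directly from Theorems 3.4 and 4.1 below. The same two theorems show that, if $\tau,\gamma\to0$ with $\tau\gamma=N^{-o(1)}$, the least cost achievable from $N$ samples is
$$\frac{H(\mu)^2+o(1)}{\ln^2N}.$$
Proofs are deferred to Appendix A.

## 3 A Soft Merging Post-Processing Framework

It is natural to look for a deterministic repair, such as merging bins, or to insist on zero slack for all groups. Both fail already with two groups.

**Proposition 3.1.** *For every $N$, there is an instance with four feature values and two groups of mass $1/2$ on which no algorithm with $N$ samples attains, with probability $2/3$, cost at most $1/20$ together with either*

*(i) a deterministic classifier and slack $\tau<1/3$, or*

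*(ii) a randomized classifier and slack $\tau=0$.*

Instead, we give every candidate a positive chance of receiving every score. Each cell of a large group then contains enough well-understood candidates to outweigh those about whom the sample says nothing.

### 3.1 Learning an Intermediate Score

We write $\mathbb E[Z;A]$ for $\mathbb E[Z\mathbf 1_A]$.

**Lemma 3.2.** *Let $\mathcal C$ have VC dimension at most $D\ge1$, let $m\ge1$ be an integer, and let $\zeta,\delta\in(0,1/2)$. From $O\big(\frac m\zeta(D\log\frac m\zeta+\log\frac1\delta)\big)$ samples, one can learn a randomized classifier $h$ with values $a_i=i/m$, $0\le i\le m$, such that with probability $1-\delta$, for all $S\in\mathcal C$ and all $i$,*
$$\big|\mathbb E[Y-a_i;X\in S,h=a_i]\big|\le\tfrac2m\Pr(X\in S,h=a_i)+\zeta. \tag{1}$$

The nearly linear dependence on $1/\zeta$ is needed for the sharp constant.

### 3.2 Soft Merging

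Fix $\theta>0$ and an integer $n\ge2$. Let $b_l=n\int_{(l-1)/n}^{l/n}q$ be the mean score in the $l$-th of $n$ equal-mass bins, and let $r_l=b_{l+1}-b_l$. Starting from $\psi_1=\varphi_n=1$, define
$$\psi_{l+1}=\psi_l+\frac{r_l}{n\theta}\sum_{k\le l}\psi_k,\qquad \varphi_l=\varphi_{l+1}+\frac{r_l}{n\theta}\sum_{k>l}\varphi_k,\qquad K_{lj}=\frac{\psi_{\min(l,j)}\,\varphi_{\max(l,j)}}{\sum_k\psi_k}. \tag{2}$$
Soft merging moves a candidate from bin $l$ to bin $j$ with probability $K_{lj}$. Put $\Gamma=\max(\psi_n,\varphi_1)$.

**Lemma 3.3.** *$K$ is positive, symmetric and doubly stochastic. Moreover:*

*(a) $K_{l,j+1}/K_{lj}$ is nondecreasing in $l$, and $K_{lj}\le\Gamma K_{l'j}$ for all $l,l',j$.*

*(b) $\frac1n\sum_{l>j}\big(b_l-(Kb)_l\big)\le\theta$ for all $j$.*

*(c) $\Gamma\le e^{1/\sqrt\theta}$. Also, for every $\varepsilon>0$ and $n\ge\theta^{-1/2}$, we have $\Gamma\le C_{\mu,\varepsilon}\,e^{(H(\mu)+\varepsilon)/\sqrt\theta}$.*

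By (a), the noise preserves order in every group and inflates the additive error $\zeta$ by a factor of at most $\Gamma$. By (b), it costs at most $\theta$.

**Algorithm 1.** *It returns a classifier that is $\tau$-monotone on all groups of mass at least $\gamma$.*

1. Set $\theta=\eta-\eta^2$, $n=\lceil8/\eta^2\rceil$ and $m=\lceil10n/\tau\rceil$. Compute $K$ and $\Gamma$, and set $\zeta=\gamma/(4\Gamma m^2)$.
2. Learn $h$ by Lemma 3.2, where $\mathcal C$ consists of the sets $g\cap\{f>t\}$ and $g\cap\{f\ge t\}$ with $g\in\mathcal G\cup\{\mathcal X\}$ and $t\in[0,1]$.
3. On fresh samples, estimate $p_i=\Pr(h=a_i)$ by frequencies $\hat p_i$ with $\|\hat p-p\|_1\le1/m$.
4. Let $\bar K_{ij}=\mathbb E[K_{lj}]$, where $l=\max(1,\lceil nR\rceil)$ and $R$ is uniform on $\big[\sum_{k<i}\hat p_k,\sum_{k\le i}\hat p_k\big]$.
5. Let $\tilde K_{ij}\propto\bar K_{ij}\,e^{a_ij/n^2}$, with rows summing to one.
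6. Return the classifier that draws $h=a_i$, draws $J$ from row $i$ of $\tilde K$, and outputs $V=v_J$, where $v_j=\sum_i\hat p_ia_i\tilde K_{ij}\big/\sum_i\hat p_i\tilde K_{ij}$.

**Theorem 3.4.** *Let $\eta,\tau,\gamma,\delta\in(0,1/2)$. Algorithm 1 uses*
$$O\Big(\Gamma\cdot\frac{d\log(\Gamma/(\eta\tau\gamma))+\log(1/\delta)}{\gamma\,\tau^3\eta^6}\Big)$$
*samples, where $\Gamma\le e^{1+1/\sqrt\eta}$ and $\Gamma\le C'_{\mu,\varepsilon}\,e^{(H(\mu)+\varepsilon)/\sqrt\eta}$ for every $\varepsilon>0$. With probability $1-\delta$, its output $V$*

*(i) is $\tau$-monotone on every $g\in\mathcal G$ of mass at least $\gamma$;*

*(ii) is $0$-monotone on every such $g$ with $\operatorname{Cov}(f(X),Y\mid X\in g)^2\ge25\Gamma\tau/\eta^2$;*

*(iii) satisfies $|\Pr(Y=1\mid V=v)-v|\le\tau$ at every score $v$; and*

*(iv) has cost at most $\eta$.*

Taking $\tau=\sigma^2\eta^2/(25\Gamma)$ gives the original definition of [2], without slack, on all nondegenerate groups. These include the groups that $f$ orders backwards.

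**Corollary 3.5.** *For $\sigma\in(0,1)$, a sample of size $e^{4/\sqrt\eta}\,d\cdot\mathrm{poly}(1/\eta,1/\gamma,1/\sigma)$ suffices for cost $\eta$ and exact monotonicity on every $g\in\mathcal G$ with mass at least $\gamma$ and $|\operatorname{Cov}(f(X),Y\mid X\in g)|\ge\sigma$.*

**Remark.** For an explicitly listed class, the number of arithmetic operations is polynomial in $N$ and $|\mathcal G|$. For an infinite class, step 2 enumerates the traces of $\mathcal G$ on a sample.

## 4 Optimality of Soft Merging

The exponential factor might appear to be an artifact of adding noise. The next theorem shows that every algorithm pays it, even one that knows the feature distribution and need not return a calibrated classifier.

**Theorem 4.1.** *For every $\varepsilon>0$ there is $c>0$ such that the following holds for every $\mu$ and all $\eta,\tau,\gamma\in(0,c]$. Let $X=(U,W)$ be uniform on $[0,1]^2$, let $f(X)=q(U)$, and let $\mathcal G$ consist of the unions of two axis-parallel rectangles. Any algorithm that uses $N\ge1$ samples and succeeds with probability $2/3$ whenever $f$ is calibrated has*
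$$N\ge c\,\exp\Big(\frac{H(\mu)-\varepsilon}{\sqrt\eta}\Big).$$

The proof follows two populations as the threshold rises: a strong one, whose rejected mass grows, and a weak one, whose shortlisted mass shrinks. Neither mass can be much below $1/N$ at intermediate thresholds, since an unobserved sliver of candidates could then reverse the order in a group. On the other hand, monotonicity on the union of either population with a thin interval limits how quickly any other candidates can cross the threshold. A cost of $\eta$ requires them to cross quickly. This forces the logarithms of the two masses to change by a total of about $2H(\mu)/\sqrt\eta$.

A fixed classifier with finitely many bins has $H(\mu)=0$. For such classifiers, which are the setting of [2], the theorem instead limits granularity.

**Corollary 4.2.** *Let $\mu_n$ be uniform on $\{(l-\frac12)/n:1\le l\le n\}$. Fix $d\ge d_0$ and sufficiently small constants $\tau,\gamma$. For large $n$,*
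$$c\,e^{0.9n}\le N_{\mu_n}(n^{-2},\tau,\gamma)\le e^{n}\,\mathrm{poly}(n).$$

Merging uniform scores into $k$ equal bins costs $1/(8k^2)$. In this sense, $N$ samples support the equivalent of about $\ln N/\sqrt8$ bins. Finally, the assumption on the groups cannot be dropped.

**Proposition 4.3.** *If $\mathcal G$ has infinite VC dimension, then for every $N$ there are $f$ and $\mu$ for which no algorithm with $N$ samples succeeds with probability $2/3$ at $\eta=1/20$ and $\tau=\gamma=1/3$.*

## 5 Within-Group Monotonicity vs Multicalibration

Okati et al. [2] argued that within-group calibration asks for more than screening needs. For overlapping groups, the two requirements differ in whether they can be learned at all. Following [2], call $V$ *within-group $\tau$-calibrated* if $|\Pr(Y=1\mid V=v,X\in g)-v|\le\tau$ in every cell of positive probability.

**Proposition 5.1.** *On the instance of Proposition 3.1, no algorithm with $N$ samples returns a within-group $\tau$-calibrated randomized classifier with probability $2/3$ for any $\tau<1/6$, whatever its cost.*

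Thus, distribution-free multicalibration has to discount small cells, whereas within-group monotonicity does not. The role of randomization also differs. It is unnecessary for optimal mass-weighted multicalibration [7], but necessary here.

## 6 Conclusions

We have shown that within-group monotonicity can be guaranteed at every score, for all large groups in a class, exactly when the class has finite VC dimension. Its optimal cost is $(H(\mu)^2+o(1))/\ln^2N$, and soft merging attains it.

Several questions remain. Our constants match as $\tau,\gamma\to0$, but we do not know the exact exponent at a fixed slack, or whether the factor four in Corollary 3.5 is needed. It would also be useful to identify the group classes that admit polynomial sample complexity.

## References

[1] L. Wang, T. Joachims, M. Gomez Rodriguez. Improving screening processes via calibrated subset selection. *ICML*, 2022.

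[2] N. Okati, S. Tsirtsis, M. Gomez Rodriguez. On the within-group fairness of screening classifiers. arXiv:2302.00025, 2023.

[3] Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.

[4] M. Zehlike et al. FA\*IR: A fair top-k ranking algorithm. *CIKM*, 2017.

[5] C. Dwork, M. Kim, O. Reingold, G. Rothblum, G. Yona. Learning from outcomes: Evidence-based rankings. *FOCS*, 2019.

[6] N. Collina, J. Lu, G. Noarov, A. Roth. The sample complexity of multicalibration. arXiv:2604.21923, 2026.

[7] G. Noarov, A. Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557, 2026.

[8] J. Lu, G. Noarov, A. Roth. Calibrated multiaccuracy: Deterministic and randomized sample complexity. arXiv:2611.03305, 2026.

[9] V. Gupta, C. Jung, G. Noarov, M. Pai, A. Roth. Online multivalid learning: Means, moments, and prediction intervals. *ITCS*, 2022.

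[10] G. Noarov, R. Ramalingam, A. Roth, S. Xie. High-dimensional prediction for sequential decision making. *ICML*, 2025.

[11] V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. *AISTATS*, 2005.

[12] S. Karlin. *Total Positivity*. Stanford University Press, 1968.

[13] P. Milgrom. Good news and bad news: Representation theorems and applications. *Bell Journal of Economics*, 1981.

[14] F. Gantmacher, M. Krein. *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems*. AMS Chelsea, 2002.

[15] A. Ghosh, T. Roughgarden, M. Sundararajan. Universally utility-maximizing privacy mechanisms. *SIAM Journal on Computing*, 2012.

[16] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 1989.

## A Proofs

### A.1 Proof of Propositions 3.1 and 5.1

Let $\omega=1/(100N)$. Two points $x_-,x_+$ have mass $1/2-\omega$ each, and their scores and qualification rates are $1/3$ and $2/3$. Two points $x_0,x_1$ have mass $\omega$ each and score $1/2$. Under $P_y$, for $y\in\{0,1\}$, their labels are $y$ and $1-y$, so $f$ is calibrated in both cases. The groups are $g_\pm=\{x_\pm,x_0\}$.

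The sample misses $x_0$ and $x_1$ with probability at least $0.98$, so the runs under $P_0$ and $P_1$ can be coupled to agree with that probability. If each meets the requirement with probability $2/3$, some single $V$ meets it under both distributions.

*Cost.* We have $\Lambda_f(1/2)=1/3-\omega/6$. If $V$ shortlists $x_-$ at least as often as $x_+$ at size $1/2$, its yield is at most $1/4+\omega$, and its cost exceeds $1/20$.

*Deterministic classifiers.* The cost bound forces $V(x_-)<V(x_+)$. Hence $V(x_0)>V(x_-)$ or $V(x_0)<V(x_+)$. The first case gives a violation of $1/3$ on $g_-$ under $P_0$. The second gives one on $g_+$ under $P_1$.

*Zero slack.* Let $\lambda(v)$ be the share of $x_0$ in the cell $(g_-,v)$. The rate in that cell is $1/3+\lambda(v)(y-1/3)$. It is nondecreasing for both values of $y$ only if $\lambda$ is constant, in which case $V$ has the same law at $x_0$ and $x_-$. The same holds for $x_0$ and $x_+$, contradicting the cost bound.

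*Calibration.* Take a score $v$ that $x_0$ receives with positive probability. The rate in $(g_-,v)$ under $P_0$ is at most $1/3$, and the rate in $(g_+,v)$ under $P_1$ is at least $2/3$. Both are within $\tau$ of $v$, so $\tau\ge1/6$. ∎

### A.2 Proof of Lemma 3.2

We use the $\epsilon$-net theorem [16]: for a class of VC dimension $O(D)$, a sample of size $O((D\log\frac1\zeta+\log\frac1\delta)/\zeta)$ meets every member of mass above $\zeta/6$ with probability $1-\delta/2$. Apply it to the symmetric differences of sets in $\mathcal C$, and keep one set for each trace on the sample.

This gives a class $\mathcal C_0$ that approximates every $S\in\mathcal C$ to within mass $\zeta/6$. By Sauer's lemma, $\ln|\mathcal C_0|=O(D\log\frac1\zeta+\log\frac1\delta)$. It suffices to prove (1) on $\mathcal C_0$ with $\zeta/2$ in place of $\zeta$.

Keep a weight, initially $1$, for each of the $B=2(m+1)|\mathcal C_0|$ triples $(S,i,\sigma)$ with $\sigma=\pm1$. In round $t\le T$, choose a rule $\pi_t(i\mid x)$, draw a fresh $(x_t,y_t)$, and multiply the weight of $(S,i,\sigma)$ by $1+\lambda z_t$, where
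$$\lambda=\tfrac1{8m},\qquad w_t=\mathbf 1_S(x_t)\,\pi_t(i\mid x_t),\qquad z_t=w_t\big(\sigma(y_t-a_i)-\tfrac1m\big).$$

We choose $\pi_t$ so that the total weight never increases. Given $x$, let $Q_i$ be the sum of the weights of the triples $(S,i,\sigma)$ with $x\in S$. Let $D_i$ be the same sum with signs $\sigma$, so that $|D_i|\le Q_i$. The total weight changes by
$$\lambda\sum_i\pi_t(i\mid x)\big(D_i(y-a_i)-Q_i/m\big).$$
If $D_0\le0$, play $0$. Otherwise, if $D_m\ge0$, play $m$. Otherwise, find $i$ with $D_i>0\ge D_{i+1}$ and mix $i$ and $i+1$ so that $D$ has mean zero. The terms involving $D$ then sum to $\pi_t(i+1\mid x)|D_{i+1}|/m$. In all cases the change is nonpositive, so $\prod_t(1+\lambda z_t)\le B$ for every triple.

Let $\mathbb E_{t-1}$ denote expectation given the past. The product $\prod_t(1+\lambda z_t)^{-1}/\mathbb E_{t-1}[(1+\lambda z_t)^{-1}]$ has mean one. By Markov's inequality and a union bound, with probability $1-\delta/2$ every triple satisfies
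$$\prod_t\mathbb E_{t-1}[(1+\lambda z_t)^{-1}]\ge\frac{\delta}{2B^2}.$$
Since $(1+u)^{-1}\le1-u+2u^2$ for $|u|\le1/2$, and $z_t^2\le4w_t$, it follows that
$$\sum_t\mathbb E_{t-1}[z_t-w_t/m]\le8m\ln(2B^2/\delta).$$
Let $h$ follow the average rule $\frac1T\sum_t\pi_t$. After division by $T$, the left side equals $\sigma\,\mathbb E[Y-a_i;X\in S,h=a_i]-\frac2m\Pr(X\in S,h=a_i)$. Taking $T=\lceil16m\ln(2B^2/\delta)/\zeta\rceil$ completes the proof. ∎

### A.3 Proof of Lemma 3.3

Positivity and symmetry are immediate. For stochasticity and (b), we may assume that all $r_l>0$, because (2) is continuous in $b$. Define the weighted path Laplacian
$$(\mathsf Lc)_l=\frac{c_l-c_{l-1}}{r_{l-1}}-\frac{c_{l+1}-c_l}{r_l},$$
omitting the undefined term at $l=1$ and $l=n$. The matrix $A=I+n\theta\mathsf L$ is symmetric positive definite, and $A\mathbf 1=\mathbf 1$.

The recursions (2) say that $A\psi$ vanishes in rows $1,\dots,n-1$ and $A\varphi$ vanishes in rows $2,\dots,n$. Column $j$ of $A^{-1}$ is therefore proportional to $\psi$ on $l\le j$ and to $\varphi$ on $l\ge j$. By symmetry, $A^{-1}$ is proportional to $K$. The last column of each sums to one, so $K=A^{-1}$ and $K$ is doubly stochastic.

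*(a)* The sequence $\psi$ is nondecreasing and $\varphi$ is nonincreasing. The ratio $K_{l,j+1}/K_{lj}$ equals $\varphi_{j+1}/\varphi_j\le1$ for $l\le j$, and $\psi_{j+1}/\psi_j\ge1$ for $l>j$. Two entries of column $j$ differ by a factor of at most $\max(\psi_j,\varphi_j)\le\Gamma$.

*(b)* Let $c=Kb$ and $F_j=\frac1n\sum_{l>j}(b_l-c_l)$, so that $F_0=F_n=0$. Summing $b-c=n\theta\mathsf Lc$ gives $F_j=\theta(c_{j+1}-c_j)/r_j$ for $0<j<n$. If $F$ attains its maximum at such a $j$, comparison with $F_{j-1}$ and $F_{j+1}$ gives $c_j\ge b_j$ and $c_{j+1}\le b_{j+1}$. Hence $F_j\le\theta$.

*(c)* Put $\chi_l=\frac1{n\sqrt\theta}\sum_{k\le l}\psi_k$. Starting from $(\psi_1,\chi_0)=(1,0)$, each step of the recursion consists of two shears:
$$\chi_l=\chi_{l-1}+\frac{\psi_l}{n\sqrt\theta},\qquad\psi_{l+1}=\psi_l+\frac{r_l\chi_l}{\sqrt\theta}.$$
A shear with parameter $x\ge0$ has Euclidean operator norm $(x+\sqrt{x^2+4})/2\le e^{x/2}$. Given $\kappa_l>0$, measure step $l$ in the norm $(\psi^2+\kappa_l^2\chi^2)^{1/2}$. Accounting for the changes of norm,
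$$\ln\psi_n\le\frac1{2\sqrt\theta}\sum_{l<n}\Big(\frac{\kappa_l}n+\frac{r_l}{\kappa_l}\Big)+\sum_{l<n-1}\Big|\ln\frac{\kappa_{l+1}}{\kappa_l}\Big|. \tag{3}$$
The same bound holds for $\ln\varphi_1$. Taking $\kappa_l=1$ gives $\Gamma\le e^{1/\sqrt\theta}$.

For the refined bound, let $dq$ be the Stieltjes measure of $q$ on $(0,1)$. Take $\kappa=\sqrt{q'}$ clipped to $[1/R,R]$, with $\kappa=R$ on a null set that carries the singular part of $dq$. Then
$$\tfrac12\Big(\int\kappa\,du+\int\kappa^{-1}dq\Big)\le H(\mu)+1/R .$$
Choose $R$ large and approximate $\kappa$ in $L^1(du+dq)$ by a Lipschitz function with values in $[1/R,R]$. The left side is then at most $H(\mu)+\varepsilon$.

Now set $\kappa_l=\kappa(l/n)$. Since $r_l=\int(1-|nu-l|)_+\,dq(u)$, the first sum in (3) is at most $2(H(\mu)+\varepsilon)+O(1/n)$. The second sum is $O(1)$. The constants depend only on $\kappa$, and $n\sqrt\theta\ge1$, so (c) follows. ∎

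### A.4 Proof of Theorem 3.4

The class $\mathcal C$ has VC dimension $O(d)$, and step 3 needs $O(m^3+m^2\log\frac1\delta)$ samples. Since $m=O(1/(\tau\eta^2))$ and $\theta^{-1/2}\le\eta^{-1/2}+1$, the sample bounds follow from Lemmas 3.2 and 3.3. Assume that steps 2 and 3 succeed.

The rows of $\bar K$ are mixtures of rows of $K$ over ordered ranges, so $\bar K$ inherits Lemma 3.3(a). Also, $\tilde K_{ij}/\bar K_{ij}\in[e^{-1/n},e^{1/n}]$. Consequently,
$$\tilde K_{ij}\le2\Gamma\tilde K_{i'j},\qquad \tilde K_{i,j+1}/\tilde K_{ij}=e^{a_i/n^2}\lambda_{ij}\quad\text{with }\lambda_{ij}\text{ nondecreasing in }i. \tag{4}$$

*(i)* Let $g\in\mathcal G\cup\{\mathcal X\}$ have mass at least $\gamma$. Multiply (1) by $\tilde K_{ij}$, sum over $i$, and use $\Pr(g,J=j)\ge\gamma\min_i\tilde K_{ij}$. This gives, for every $j$,
$$\big|\mathbb E[Y-h\mid g,J=j]\big|\le\frac2m+\frac{2\Gamma(m+1)\zeta}\gamma\le\frac3m. \tag{5}$$

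Let $w_i=\Pr(h=a_i\mid g)$ and $\nu_t(i)\propto w_i\tilde K_{ij}e^{ta_i}$ for $0\le t\le n^{-2}$. Then $\nu_0$ is the law of $h$ given $g$ and $J=j$. The derivative of the mean of $\nu_t$ is its variance. By (4), $\nu_t\ge w/(4\Gamma)$, so this variance is at least $\operatorname{Var}(h\mid g)/(4\Gamma)$.

The law of $h$ given $g$ and $J=j+1$ is $\nu_{n^{-2}}$ reweighted by the nondecreasing factors $\lambda_{ij}$, which cannot lower the mean. Thus
$$\mathbb E[h\mid g,J=j+1]-\mathbb E[h\mid g,J=j]\ge\frac{\operatorname{Var}(h\mid g)}{4\Gamma n^2}. \tag{6}$$
By (5) and (6), $J$ is $(6/m)$-monotone on $g$, and $6/m\le\tau$.

The same argument with $\hat p$ in place of $w$ shows that $v_j$ is strictly increasing, unless $\hat p$ is a point mass. In that case $V$ is constant and hence $0$-monotone. In either case, the monotonicity guarantees for $J$ hold for $V$.

*(ii)* Let $\sigma=|\operatorname{Cov}(f,Y\mid g)|$. Sum (1) over $i$ for $S=g\cap\{f>t\}$ and integrate over $t$ to get $|\mathbb E[f\cdot(Y-h)\mid g]|\le3/m$. Together with (5), this gives $|\operatorname{Cov}(f,Y-h\mid g)|\le6/m\le\tau\le\sigma/2$.

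Therefore $|\operatorname{Cov}(f,h\mid g)|\ge\sigma/2$. Since $\operatorname{Var}(f\mid g)\le1/4$, we get $\operatorname{Var}(h\mid g)\ge\sigma^2$. As $n\le9/\eta^2$, the right side of (6) is at least $25\tau/(36n)\ge6/m$. This absorbs the errors in (5).

*(iii)* The columns of $K$ sum to one, so $\sum_i\hat p_i\bar K_{ij}=1/n$ and $\sum_i\hat p_i\tilde K_{ij}\ge1/(2n)$. Let $u=\mathbb E[h\mid J=j]$, so that $\sum_ip_i(a_i-u)\tilde K_{ij}=0$. Replacing $p$ by $\hat p$ gives $|v_j-u|\le2n/m$. By (5) with $g=\mathcal X$, the calibration error is at most $(2n+3)/m\le\tau$.

*(iv)* Let $\hat q$ be the quantile function of $\hat p$. A threshold rule for $f$ of size $s$ has acceptance probability $\pi(X)$, a mixture of indicators of sets in $\mathcal C$. Hence
$$\Lambda_f(s)=\mathbb E[Y\pi]\le\mathbb E[h\pi]+\frac3m\le\int_{1-s}^1\hat q+\frac4m. \tag{7}$$

Consider the idealized law $Q$ under which $h\sim\hat p$ and, independently given $h=a_i$, $Y\sim\mathrm{Bernoulli}(a_i)$ and $J$ follows row $i$ of $\bar K$. Under $Q$, both $R$ and $J$ are uniform. The yield of $\{J>j\}$ is $\frac1n\sum_l\hat b_l\pi_l$, where $\hat b_l$ are the bin averages of $\hat q$ and $\pi_l=\sum_{j'>j}K_{lj'}$.

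By Lemma 3.3(a), $\pi_l\in[0,1]$ is nondecreasing in $l$. Summation by parts, (7) and Lemma 3.3(b) give
$$\frac1n\sum_l\hat b_l\pi_l\ge\frac1n\sum_{j'>j}(Kb)_{j'}-\frac4m\ge\Lambda_f(1-j/n)-\theta-\frac4m .$$
Intermediate sizes lose at most another $1/n$. Under $Q$, the yield curves of $V$ and $J$ agree. This includes the point-mass case, where $J$ is independent of $Y$.

By (1) and steps 3 and 5, the true law of $(h,Y,J)$ is within $\ell_1$ distance $7/m+2/n\le3/n$ of $Q$. A fixed threshold rule thus changes its size and its yield by at most $3/n$ each. Yield curves are $1$-Lipschitz, so the cost is at most $\theta+4/m+7/n\le\theta+8/n\le\eta$. ∎

### A.5 Proof of Theorem 4.1

Write $H=H(\mu)$. We prove the bound with $H-10\varepsilon$ in the exponent, which suffices after rescaling $\varepsilon$. We may assume $H>10\varepsilon$. Set
$$\Delta=\varepsilon^2/2,\qquad\ell=\lceil1/(\varepsilon\Delta^2)\rceil,\qquad\gamma_0=\Delta/\ell,$$
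and assume $\gamma\le\gamma_0$ and $\tau\le\varepsilon\Delta/3$. Inside expectations, $q$ stands for $q(U)$.

**Step 1: Three regions.** Let $G(u)=\int_0^u\sqrt{q'}$. Choose $u_1<\dots<u_8$ with $G(u_i)=i\varepsilon$ and $G(u_{9-i})=H-i\varepsilon$ for $i\le4$. By Cauchy–Schwarz, on any interval where $G$ rises by $\varepsilon$, both $u$ and $q(u)$ rise by at least $\varepsilon^2=2\Delta$. Define
$$A_-=[u_1,u_2],\quad M=[u_3,u_6],\quad A_+=[u_7,u_8],\quad r_-=q(u_2)+\Delta,\quad r_+=q(u_7)-\Delta .$$
Then $q$ lies in $[\Delta,r_--\Delta]$ on $A_-$, in $[r_-+\Delta,r_+-\Delta]$ on $M$, and in $[r_++\Delta,1-\Delta]$ on $A_+$.

For a classifier $V$, let $T$ be the rank of the score with random tie-breaking. That is, partition $[0,1]$ into consecutive intervals of lengths $\Pr(V=v)$, and draw $T$ uniformly from the interval of the realized score. Then $T$ is uniform, and threshold rules shortlist $\{T>t\}$. We write $\mathbb E_t$ for expectation given $T=t$. It is the derivative of the piecewise linear map $t\mapsto\mathbb E[\,\cdot\,;T\le t]$.

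Put $s(t)=u_3+\Pr(U\in M,T\le t)$. Choose $t_0<t_1$ with $s(t_0)=u_4$ and $s(t_1)=u_5$. These objects depend only on $V$ and the law of $X$.

**Step 2: A floor imposed by the sample size.** Let $P_0$ be the distribution with $\Pr(Y=1\mid X)=q(U)$. Fix an integer $k\ge1/\gamma_0$, depending only on $\varepsilon$, such that $k'=\lfloor k\Delta\rfloor\ge3/\Delta$. Let $L=20kN$.

*Claim. Some classifier $V$ meets the success criteria under $P_0$ and satisfies, for all intervals $B_\pm\subseteq A_\pm$ of length at least $\gamma_0$,*
$$\Pr(U\in B_+,T\le t_0)\ge\frac{\Delta^2}{4L},\qquad\Pr(U\in B_-,T>t_1)\ge\frac{\Delta^2}{4L}. \tag{8}$$

Cut the range of $W$ into $L$ equal strips, and pick a uniformly random sequence $\omega$ of $k$ distinct strips. Define $P_\omega$ by changing the qualification rate on the $i$-th chosen strip to $kq(U)-i+1$, clipped to $[0,1]$. These $k$ rates average to $q(U)$, so $f$ remains calibrated. For $U\in M$, everyone in the first $k'$ chosen strips is qualified, and no one in the last $k'$ is.

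Couple the runs under $P_0$ and $P_\omega$ so that they agree unless a sample point falls in a chosen strip. This has probability at most $1/20$. Let $V$ be the output under $P_0$, which is independent of $\omega$.

Call a strip $S$ *low* if $\Pr(U\in M,W\in S,T\le t_0)\ge\Delta/L$. These probabilities are at most $1/L$ and sum to $u_4-u_3\ge2\Delta$. Thus at least a $\Delta$ fraction of the strips are low, and one of the first $k'$ chosen strips is low except with probability $e^{-3}<1/20$. Likewise, except with probability $1/20$, one of the last $k'$ satisfies $\Pr(U\in M,W\in S,T>t_1)\ge\Delta/L$.

Since $\frac13+\frac13+\frac3{20}<1$, there is an outcome in which both such strips exist and the same $V$ meets the success criteria under $P_0$ and $P_\omega$. Fix this outcome, and let $S$ be the low strip.

Consider the group $g=(B_+\times[0,1])\cup(M\times S)$ under $P_\omega$. Its first part has at least half of its mass, so $\Pr(Y=0\mid g)\ge\Delta/2$. By $\tau$-monotonicity,
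$$\Pr(Y=0\mid g,T\le t_0)\ge\Delta/2-\tau\ge\Delta/4 .$$
The conditioning event has mass at least $\Delta/L$, and all its unqualified members have $U\in B_+$. This proves the first inequality in (8). The second follows in the same way with the labels and the order reversed.

From now on we work with this $V$ under $P_0$.

**Step 3: Two reference populations.** No policy of size $1-t$ has yield above $\int_t^1q=\Lambda_f(1-t)$. The cost bound therefore implies the following.

($*$) *At any threshold, exchanging equal masses of rejected and shortlisted candidates raises the yield by at most $\eta$.*

Exchange a $\Delta$ fraction of $\{U\in A_+,T\le t_1\}$ with an equal mass from $\{U\in M,T>t_1\}$. This is possible because the latter set has mass $u_6-u_5\ge2\Delta$. As $q\le r_+$ on $M$, ($*$) gives $\mathbb E[q-r_+;U\in A_+,T\le t_1]\le\eta/\Delta$.

Split $A_+$ into $\ell$ equal intervals, and let $B_+$ be the one that contributes least to this expectation. Choose $B_-\subseteq A_-$ symmetrically, using the threshold $t_0$. Both have length at least $\gamma_0$. Define
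$$\alpha_+(t)=\mathbb E[q-r_+;U\in B_+,T\le t],\qquad\alpha_-(t)=\mathbb E[r_--q;U\in B_-,T>t].$$
The first function is nondecreasing and the second is nonincreasing. By (8) and the choice of $B_\pm$,
$$\frac{\Delta^3}{4L}\le\alpha_\pm(t)\le\varepsilon\Delta\eta\qquad\text{for }t\in[t_0,t_1]. \tag{9}$$
Let $D_\pm=\pm(1+\varepsilon)(\ln\alpha_\pm)'\ge0$ and $D=D_++D_-$. Since $\alpha_\pm\le1$,
$$\int_{t_0}^{t_1}D\,dt\le2(1+\varepsilon)\ln\frac{4L}{\Delta^3}. \tag{10}$$

**Step 4: Monotonicity limits the crossing speed.** We claim that, for almost every $t\in[t_0,t_1]$ and all monotone $\phi:M\to[0,1]$, extended by zero outside $M$,
$$\begin{aligned}\mathbb E_t[\phi(U)]&\le D_+(t)\big(\mathbb E[\phi(U);T\le t]+\varepsilon\eta\big)&&\text{if $\phi$ is nondecreasing on $M$,}\\ \mathbb E_t[\phi(U)]&\le D_-(t)\big(\mathbb E[\phi(U);T>t]+\varepsilon\eta\big)&&\text{if $\phi$ is nonincreasing on $M$.}\end{aligned} \tag{11}$$

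Fix $t$ in the interior of the rank interval of a score. For an interval $I\subseteq M$, let $\beta_I(t)=\mathbb E[r_+-q;U\in I,T\le t]$.

Suppose first that $\beta_I(t)\le\alpha_+(t)$. In the group $\{U\in B_+\cup I\}$, the candidates with $T\le t$ then have qualification rate at least $r_+$. So some cell of the group at or below the current score has rate at least $r_+$. The current cell is therefore empty or has rate at least $r_+-\tau$, which means that
$$\mathbb E_t[(r_+-q-\tau)\mathbf 1_I]\le\mathbb E_t[(q-r_++\tau)\mathbf 1_{B_+}].$$
Since $|q-r_+|\ge\Delta$ on both sets, we obtain $\beta_I'\le\frac{\Delta+\tau}{\Delta-\tau}\,\alpha_+'\le(1+\varepsilon)\alpha_+'$.

Because $U$ has no atoms, any interval $I\subseteq M$ splits into at most $\beta_I(t)/\alpha_+(t)+1$ intervals of this kind. Summing over them gives
$$\beta_I'(t)\le D_+(t)\big(\beta_I(t)+\alpha_+(t)\big).$$
If $\phi$ is nondecreasing on $M$, then so is $\phi/(r_+-q)$, and its values lie in $[0,1/\Delta]$. Its superlevel sets are intervals. Integrating the last inequality over them gives
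$$\mathbb E_t[\phi]\le D_+(t)\big(\mathbb E[\phi;T\le t]+\alpha_+(t)/\Delta\big).$$
With (9), this is the first line of (11). The second is symmetric.

**Step 5: Low cost requires fast crossing.** Let $z(t)=q(s(t))$. By the definition of $s(t)$, the following two misplaced populations have the same mass:
$$e(t)=\Pr\big(s(t)<U\le u_6,\,T\le t\big)=\Pr\big(u_3\le U\le s(t),\,T>t\big).$$
Define $\tilde e=e+\varepsilon\eta$ and
$$c_+(t)=\varepsilon\eta+\mathbb E[(q-z(t))_+;U\in M,T\le t],\qquad c_-(t)=\varepsilon\eta+\mathbb E[(z(t)-q)_+;U\in M,T>t].$$
Exchanging the two populations and applying ($*$) gives
$$c_++c_-\le(1+2\varepsilon)\eta. \tag{12}$$

First, apply (11) to $\mathbf 1[u>s(t)]$ and $\mathbf 1[u\le s(t)]$ and add. Since $s'(t)=\mathbb E_t[\mathbf 1_M]$,
$$D\ge s'/\tilde e. \tag{13}$$

Next, for $t'<t$, every $u>s(t)$ has $q(u)\ge z(t)\ge z(t')$. Hence
$$c_+(t)-c_+(t')\le\mathbb E[(q-z(t))_+;U\in M,\,t'<T\le t]-\big(z(t)-z(t')\big)\Pr\big(s(t)<U\le u_6,\,T\le t'\big).$$
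In particular, $c_+(t)-t$ is nonincreasing, so $c_+$ is differentiable almost everywhere. Dividing by $t-t'$ and letting $t'\uparrow t$ gives, almost everywhere,
$$\mathbb E_t[(q-z)_+\mathbf 1_M]\ge c_+'+ez'.$$
Symmetrically, $c_-(t)+t$ is nondecreasing and $\mathbb E_t[(z-q)_+\mathbf 1_M]\ge-c_-'+ez'$.

Now apply (11) to $(q-z(t))_+$ and $(z(t)-q)_+$. This yields $D_\pm c_\pm\ge\pm c_\pm'+ez'$. Divide by $c_\pm$, add, and use (12) together with $1/c_++1/c_-\ge4/(c_++c_-)$:
$$D\ge\Big(\ln\frac{c_+}{c_-}\Big)'+\frac{4ez'}{(1+2\varepsilon)\eta}\ge\Big(\ln\frac{c_+}{c_-}\Big)'+\frac{4\tilde ez'}{(1+2\varepsilon)\eta}-4\varepsilon z'. \tag{14}$$
Adding (13) and (14), the inequality of arithmetic and geometric means eliminates $\tilde e$:
$$2D\ge\frac{4\sqrt{s'z'}}{\sqrt{(1+2\varepsilon)\eta}}+\Big(\ln\frac{c_+}{c_-}\Big)'-4\varepsilon z'. \tag{15}$$

**Step 6: Integration.** As $s$ is piecewise linear and nondecreasing,
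$$\int_{t_0}^{t_1}\sqrt{s'z'}\,dt=\int_{u_4}^{u_5}\sqrt{q'}\,du=H-8\varepsilon .$$
Also $\int z'\le1$. Since $c_\pm\ge\varepsilon\eta$, the function $\ln(c_+/c_-)-2t/(\varepsilon\eta)$ is nonincreasing. The integral of $(\ln(c_+/c_-))'$ is therefore at least the increment of $\ln(c_+/c_-)$, which by (12) is at least $-2\ln(1+1/\varepsilon)$.

Integrating (15) and using (10),
$$4(1+\varepsilon)\ln\frac{80kN}{\Delta^3}\ge\frac{4(H-8\varepsilon)}{\sqrt{(1+2\varepsilon)\eta}}-2\ln(1+1/\varepsilon)-4\varepsilon .$$
Finally, $(H-8\varepsilon)/\big((1+\varepsilon)\sqrt{1+2\varepsilon}\big)\ge H-10\varepsilon$, and $k$ and $\Delta$ depend only on $\varepsilon$. Thus $N\ge c\,e^{(H-10\varepsilon)/\sqrt\eta}$. ∎

### A.6 Proof of Corollary 4.2

The upper bound is Theorem 3.4 with $\eta=n^{-2}$.

For the lower bound, take $q(u)=u$ in Theorem 4.1, and let $f_n$ round $U$ to the midpoint of its bin of width $1/n$. Whenever $f=U$ is calibrated, so is $f_n$. Its score law is $\mu_n$, and $\Lambda_f-\Lambda_{f_n}\le1/(8n^2)$. An algorithm with cost $n^{-2}$ relative to $f_n$ therefore has cost at most $9/(8n^2)$ relative to $f$. Apply Theorem 4.1 with $\varepsilon=0.04$, noting that $0.96\sqrt{8/9}>0.9$. ∎

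### A.7 Proof of Proposition 4.3

Let $X$ be uniform on a shattered set of $6n$ points, split into equal halves $S_1$ and $S_2$. Set $f=1/3$ on $S_1$ and $f=2/3$ on $S_2$. Choose $n$ qualified points in $S_1$ and $2n$ in $S_2$ uniformly at random, so that $f$ is calibrated. Some group $g$, of mass $1/3$, contains exactly the qualified points of $S_1$ and the unqualified points of $S_2$.

Let $\pi(x)$ be the probability that the output shortlists $x$ at size $1/2$. Let $\pi_1,\pi_2$ be its averages on the two halves, so that $\pi_1+\pi_2=1$. Given the sample and the output, the unseen labels are uniformly arranged within each half.

Fix $N$ and let $n\to\infty$. By Chebyshev's inequality, with probability $1-o(1)$ the average of $\pi$ over each label class in $S_i$ is $\pi_i+o(1)$. The yield is then $1/6+\pi_2/6+o(1)$, whereas $\Lambda_f(1/2)=1/3$. A cost of at most $1/20$ forces $\pi_2\ge0.7-o(1)$.

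Within $g$, the shortlisted candidates have rate $\pi_1+o(1)$ and the rejected candidates have rate $\pi_2+o(1)$. This is a violation of at least $0.4-o(1)>1/3$. Hence, for large $n$, some labeling makes the algorithm fail with probability above $1/3$. ∎
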